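# When Are Leverage Scores a Function of the Density? A Sharp Criterion for Regularized Christoffel Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pauwels, Bach and Vert showed that, under a localization hypothesis on the kernel, the leverage score at a point is asymptotically determined by the density at that point. We replace their hypothesis by a sharp criterion: multiplying the kernel by a Cauchy window must leave the leverage score of Lebesgue measure unchanged to first order. The criterion is sufficient for every kernel in their setting, with a non-asymptotic error bound. It is necessary whenever the spectral density has no thin spikes. For radially decreasing spectral densities it reduces to a growth condition, and for products of Matérn kernels to equality of the smoothness indices. We also prove the conjectured failure of the formula for the Gaussian kernel and find the equivalent that replaces it.

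## 1 Introduction

Ridge leverage scores measure the influence of each observation on a regularized least squares fit. They provide sampling weights for low rank approximation, regression and quadrature with kernels [1, 2]. Computing them requires inverting an operator, so it is useful to know when they can be read off the density of the data.

Pauwels, Bach and Vert [12] studied this question through the *regularized Christoffel function* $C_{\lambda,p}$, the inverse of the population leverage score for a density $p$ and a regularization parameter $\lambda$. Consider a kernel $k(x,y)=q(x-y)$ on $\mathbb R^d$, and let $D(\lambda)$ be the value of this function for Lebesgue measure. Their main theorem gives
$$C_{\lambda,p}(z)\sim p(z)\,D\big(\lambda/p(z)\big)\qquad(\lambda\to0)\tag{1}$$
wherever $p$ is continuous and positive. It assumes that the minimizer $f_\lambda$ defining $D(\lambda)$ satisfies
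$$\int_{\|x\|\ge r(\lambda)}f_\lambda^2=o\big(\lambda D(\lambda)\big)\quad\text{for some }r(\lambda)\to0.\tag{2}$$
They verified (2) when $\hat q$ is a negative power of an elliptic polynomial. They left product kernels open and conjectured that (1) fails for the Gaussian kernel. Chen and Yang [5] later derived the same formula heuristically for stationary kernels and proved a finite-sample version for Matérn kernels. To our knowledge, the kernels for which (1) holds have not been characterized.

Our main contribution is such a characterization. Let $D_\varepsilon$ be the function $D$ of the tapered kernel $q(x)\prod_i(1+x_i^2/\varepsilon^2)^{-1}$. Both $D$ and $D_\varepsilon$ are given by explicit integrals. We prove that (1) holds for all densities if
$$D_\varepsilon(\lambda)\sim D(\lambda)\quad\text{for every }\varepsilon>0,$$
and that the converse holds under a weak regularity assumption on $\hat q$. For the usual families of kernels, our results read as follows.

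(i) If $\hat q$ is radial and nonincreasing, (1) holds for all densities exactly when $D(\lambda)\log^d(1/\lambda)\to0$. Every subexponential decay of $\hat q$ qualifies, and no exponential decay does.

(ii) For a product of univariate Matérn kernels, (1) holds for all densities exactly when the factors have the same smoothness. This includes $e^{-\|x\|_1}$, for which (2) is false when $d\ge2$.

(iii) For the Gaussian kernel, (1) fails for every compactly supported density. The function $C_{\lambda,p}$ behaves instead like the polynomial Christoffel function of degree $\log(1/\lambda)/\log\log(1/\lambda)$.

**Organization of the paper.** Section 2 recalls the definitions and related work. Section 3 states the results, and Section 4 works out two examples. Appendix A shows that the regularity assumption cannot be removed. Appendix B contains the proofs and Appendix C auxiliary lemmas.

**Notations.** We set $\hat f(\omega)=\int f(x)e^{-ix^\top\omega}dx$, $e_\omega(x)=e^{ix^\top\omega}$, $Q(x,r)=x+[-r,r]^d$ and $Q_r=Q(0,r)$. Cubes have sides parallel to the axes, and $|E|$ is the Lebesgue measure of $E$. The letter $M$ denotes constants that may change from line to line. Unless stated otherwise, limits are taken as $\lambda\to0$. We write $F(y)=y/(1+y)$. This function is increasing and concave on $[0,\infty)$, with $F(y+y')\le F(y)+y'$ and $F(cy)\le cF(y)$ for $c\ge1$.

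## 2 Regularized Christoffel function

### 2.1 Definition

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with $\|f\|_{\mathcal H}^2=(2\pi)^{-d}\int|\hat f|^2/\hat q$. Following [12], set
$$C_{\lambda,p}(z)=\min\Big\{\int f^2p+\lambda\|f\|_{\mathcal H}^2\;:\;f\in\mathcal H,\ f(z)=1\Big\}.$$
This quantity increases with $p$, commutes with translations, and satisfies $C_{\lambda,cp}=c\,C_{\lambda/c,p}$. Throughout the paper,
$$t=\hat q/\lambda,\qquad m=F(t),\qquad V=V(\lambda)=\int m.$$
For $p\equiv1$ and $z=0$, the value and the minimizer are given by [12, Lemma 1]:
$$D(\lambda)=(2\pi)^d/V(\lambda),\qquad \hat f_\lambda=D(\lambda)\,m.$$

### 2.2 Relation with orthogonal polynomials

The classical Christoffel function $\Lambda_{n,p}(z)$ is the minimum of $\int P^2p$ over polynomials of degree at most $n$ with $P(z)=1$. Its asymptotics involve the equilibrium measure of the support as well as $p(z)$. See [14] for $d=1$, [3, 11] for several variables, and [7] for pointwise results on centrally symmetric convex bodies. Formula (1) has no such global factor. Theorem 3 shows that the factor reappears for very smooth kernels.

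### 2.3 Relation with leverage scores and eigenvalues

Let $S:\mathcal H\to L^2(p)$ be the natural map and $k_z=k(z,\cdot)$. By [12, Section 2.3], the leverage score is
$$C_{\lambda,p}(z)^{-1}=\langle k_z,(S^*S+\lambda)^{-1}k_z\rangle_{\mathcal H},\qquad\text{so that}\qquad\int\frac{p}{C_{\lambda,p}}=\operatorname{tr}F(SS^*/\lambda).\tag{3}$$
The trace is the effective dimension, which depends only on the eigenvalues of $SS^*$. Widom found the asymptotics of these eigenvalues for regular, slowly decaying $\hat q$ [15]. On an interval he also treated faster decay, separating subexponential, exponential and superexponential regimes [16]. The threshold in (i) is a pointwise, multivariate counterpart of his.

Janz, Akhavan and Tsybakov [8] give sharp orders of magnitude for the maximal effective dimension in these regimes. A loss of locality for analytic kernels is also known in kriging [9, 13].

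## 3 Characterizing the relation to density

### 3.1 Assumptions

The first assumption is the standing one of [12] and is in force throughout.

**Assumption 1.** The kernel is $k(x,y)=q(x-y)$, where $q\in L^1(\mathbb R^d)$ is real and continuous, and $\hat q\in L^1(\mathbb R^d)$ is strictly positive. Densities are nonnegative functions in $L^1\cap L^\infty$.

In particular, $\hat q$ is even, continuous and vanishes at infinity. The second assumption excludes thin spikes. It is used only for necessity.

**Assumption 2.** There is $\kappa\ge1$ such that, for all $\xi\in\mathbb R^d$ and $1\le R\le1+\|\xi\|_\infty$,
$$\big|\{\omega\in Q(\xi,R):\hat q(\omega)\ge e^{-\kappa R}\hat q(\xi)\}\big|\ge|Q(\xi,R)|/\kappa.$$

**Remark 1.** Assumption 2 holds in each of the following cases.

- There is $c>0$ with $\hat q(\omega)\ge c\,\hat q(\xi)$ whenever $\|\omega-\xi\|_\infty\le1$. It suffices to iterate this inequality. This class contains the examples of [12, Section 3.3] and is stable under sums and tensor products.
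- The function $\hat q$ is radial and nonincreasing. If $\|\xi\|_\infty\ge1$, the ball of radius $R/2$ centered at $(1-R/(2\|\xi\|))\xi$ lies in $Q(\xi,R)\cap\{\|\omega\|\le\|\xi\|\}$. For the remaining $\xi$, use continuity and positivity of $\hat q$ on $Q_3$.

### 3.2 Main result

**Definition 1.** The kernel is *local* if (1) holds for every density $p$ and every $z$ at which $p$ is continuous and positive.

Let $\rho_\varepsilon(h)=(\varepsilon/2)^de^{-\varepsilon\|h\|_1}$, a probability density. The tapered kernel has Fourier transform $\hat q*\rho_\varepsilon$, so
$$D_\varepsilon(\lambda)=(2\pi)^d\Big/\int F(t*\rho_\varepsilon).$$
Jensen's inequality gives $D_\varepsilon\le D$. We also set
$$\Delta_r(\lambda)=\inf_G\int(1+t)(G-m)^2,$$
where $G$ ranges over the real-valued Fourier transforms of $L^2$ functions supported in $Q_r$.

**Theorem 1.** *Consider the following statements.*

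*(a) For every $\varepsilon>0$, $D_\varepsilon(\lambda)\sim D(\lambda)$.*

*(b) For every cube $\Omega$, the effective dimension satisfies $\int_\Omega C_{\lambda,1_\Omega}^{-1}\sim|\Omega|/D(\lambda)$.*

*(c) The kernel is local.*

*(d) For every $r>0$, $\Delta_r(\lambda)=o(V(\lambda))$.*

*Under Assumption 1, (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Leftrightarrow$ (d). If Assumption 2 also holds, the four statements are equivalent, and they imply $D(\lambda)\log^d(1/\lambda)\to0$.*

**Remark 2.** Theorem 1 contains [12, Theorem 1]. Take for $G$ the Fourier transform of $1_{Q_r}f_\lambda/D(\lambda)$. Then
$$\Delta_r(\lambda)\le(2\pi)^d\big(1+\|\hat q\|_\infty/\lambda\big)D(\lambda)^{-2}\int_{Q_r^c}f_\lambda^2,$$
so (2) implies (d).

Sufficiency has a quantitative form, valid for every kernel and every $\lambda$.

**Theorem 2.** *Let Assumption 1 hold. Suppose $p(z)>0$ and $|p-p(z)|\le\eta\,p(z)$ on $Q(z,r)$, with $0\le\eta<1$. For $\lambda>0$ and $0<\delta\le1/2$, set*
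$$\varepsilon=\frac{r\delta^4}{3d},\qquad\beta=1-e^{-6d\delta}\,\frac{D_\varepsilon(\lambda/p(z))}{D(\lambda/p(z))}.$$
*Then*
$$(1-\eta)(1-\beta)\le\frac{C_{\lambda,p}(z)}{p(z)D(\lambda/p(z))}\le1+\eta+\beta\,\frac{\|p\|_\infty}{p(z)}.\tag{4}$$

**Proof sketch.** By monotonicity, the leverage score at the center of a cube is at most the average score over a cube of half the side. This average is a trace. Tapering increases the trace and makes $\log\hat q$ Lipschitz, which lets us bound the trace in a Fourier basis.

For necessity, locality means that $m$ is close to entire functions $G$ of arbitrarily small exponential type. Where $t$ is large, $1-G$ is of order at most $t^{-1/2}$. Analyticity then keeps $1-G$ small over a distance much larger than $\log t$, which covers the region into which tapering spreads $t$. Complete proofs are in Appendices B.1 and B.2.

The next result describes what replaces (1) for kernels of Gaussian type.

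**Theorem 3.** *Suppose $c^{-1}e^{-c\|\omega\|^\alpha}\le\hat q(\omega)\le c\,e^{-\|\omega\|^\alpha/c}$ for some $\alpha>1$ and $c\ge1$. Set*
$$n_\lambda=\frac{\alpha}{2(\alpha-1)}\,\frac{\log(1/\lambda)}{\log\log(1/\lambda)}.$$

*(i) Let $p$ have compact support and be bounded below by a positive constant near $z$. For every $\delta\in(0,1)$,*
$$(1-o(1))\,\Lambda_{\lceil(1+\delta)n_\lambda\rceil,p}(z)\le C_{\lambda,p}(z)\le(1+o(1))\,\Lambda_{\lfloor(1-\delta)n_\lambda\rfloor,p}(z).$$

*(ii) Let $p$ vanish outside a convex body $\mathcal X$ and be bounded below by a positive constant on $\mathcal X$. If $p$ is continuous at an interior point $z$, then*
$$C_{\lambda,p}(z)\sim\frac{d!}{n_\lambda^d}\,\frac{p(z)}{w_{\mathcal X}(z)},$$
*where $w_{\mathcal X}$ is the density of the pluripotential equilibrium measure of $\mathcal X$, normalized to mass one.*

**Proof sketch.** Taylor expansion turns a function of $\mathcal H$ into a polynomial. Multiplication by a band-limited window turns a polynomial into a function of $\mathcal H$. The first operation has negligible cost above degree $n_\lambda$, and the second below it. See Appendix B.3.

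### 3.3 Radial kernels and product kernels

The following corollaries are proved in Appendix B.4.

**Corollary 1.** *Let $\hat q$ be radial and nonincreasing. The kernel is local if and only if $D(\lambda)\log^d(1/\lambda)\to0$. In particular, it is local if $\log(1/\hat q(\omega))=o(\|\omega\|)$ at infinity. It is not local if $\hat q(\omega)=O(e^{-c\|\omega\|})$ for some $c>0$.*

Thus $e^{-\|x\|^\gamma}$ is local for $0<\gamma<2$. So are the infinitely differentiable kernels with $\hat q=e^{-\|\omega\|^\gamma}$, $0<\gamma<1$. The Gaussian kernel and the integrable inverse multiquadrics are not local.

**Corollary 2.** *Let $\hat q(\omega)=A\prod_{i=1}^d(1+\omega_i^2)^{-s_i}$, with $A>0$ and $s_i>1/2$. The kernel is local if and only if all the $s_i$ are equal. If their common value is $s$, then wherever $p$ is continuous and positive,*
$$C_{\lambda,p}(z)\sim\pi^{d-1}(2s)^d(d-1)!\,\sin\Big(\frac\pi{2s}\Big)\,\frac{(\lambda/A)^{1/(2s)}\,p(z)^{1-1/(2s)}}{\log^{d-1}(1/\lambda)}.$$

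## 4 Illustration in closed form

### 4.1 The $\ell_1$ Laplace kernel

The kernel $q(x)=e^{-\|x\|_1}$ is named as an open case in [12]. Corollary 2 with $A=2^d$ and $s=1$ gives
$$C_{\lambda,p}(z)\sim2^{d/2}\pi^{d-1}(d-1)!\,\frac{\sqrt{\lambda\,p(z)}}{\log^{d-1}(1/\lambda)}.$$
The leverage score is therefore asymptotically proportional to $p(z)^{-1/2}$ in every dimension.

Hypothesis (2) fails for this kernel when $d\ge2$. Put $b=2^d\lambda^{-1}\prod_{i\ge2}(1+\omega_i^2)^{-1}$. The inverse Fourier transform of $m=b/(b+1+\omega_1^2)$ in $\omega_1$ is $\frac{b}{2\sqrt{1+b}}e^{-\sqrt{1+b}\,|x_1|}$. By Parseval's formula, for some $c>0$,
$$D(\lambda)^{-2}\int_{|x_1|>1}f_\lambda^2\ge c\,\big|\{(\omega_2,\dots,\omega_d):1\le b\le2\}\big|\to\infty.$$
Under (2) the left side would tend to $0$, because $\lambda/D(\lambda)\le q(0)$.

### 4.2 The Gaussian kernel

Here $\alpha=2$, and $D(\lambda)$ is of order $\log^{-d/2}(1/\lambda)$. For a compactly supported density, Lemma 8 gives $\Lambda_{n,p}(z)=O(n^{-d})$. By Theorem 3(i), the left side of (1) is then negligible compared with the right side wherever $p$ is continuous and positive. This proves the conjecture of [12, Appendix A].

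For $\mathcal X=[-1,1]$ and any fixed bandwidth, Theorem 3(ii) reads
$$C_{\lambda,p}(z)\sim\pi\sqrt{1-z^2}\;p(z)\,\frac{\log\log(1/\lambda)}{\log(1/\lambda)}.$$

## 5 Conclusion and future work

For spectral densities without thin spikes, a comparison of two explicit integrals decides whether formula (1) holds. For kernels of Gaussian type the formula fails, and the shape of the support enters at first order.

We have not identified the limit for exponentially decaying spectral densities or for products of unequal smoothness. Boundary points and sampling error are also not treated here.

## A Additional properties

**Operators on a cube.** From now on Hilbert spaces are complexified, which does not affect (3). For a cube $\Omega$ and an integrable function $a\ge0$, define on $L^2(\Omega)$ the positive trace class operator
$$K_a=(2\pi)^{-d}\int(e_\omega\otimes e_\omega)\,a(\omega)\,d\omega,$$
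where $(v\otimes v)g=\langle g,v\rangle v$. For $p=1_\Omega$ we have $SS^*=K_{\hat q}$, so (3) becomes
$$\int_\Omega C_{\lambda,1_\Omega}^{-1}=\operatorname{tr}F(K_t).\tag{5}$$

**Assumption 2 cannot be removed.** We construct a kernel that satisfies (b), and is therefore local, but violates (a). This example is not used elsewhere.

Let $d=1$ and $n=\log(1/\lambda)$. Let $b\ge0$ be smooth, even and supported in $[-1,1]$, with integral one. Put $\hat q=\hat q_0+\hat q_1$, where
$$\hat q_0=e^{-|\omega|^{1/2}},\qquad\hat q_1=\sum_{j\ge1}\sum_\pm j^{-2}\,b\Big(\frac{\omega\pm4^j}{w_j}\Big),\qquad w_j=e^{-j^{2/3}}.$$
Assumption 1 holds. The support of $\hat q_1$ has finite measure, so $V=\int F(\hat q_0/\lambda)+O(1)$, which is of order $n^2$.

For large $n$ and $n\le j\le(n/2)^{3/2}$, we have $\hat q*\rho_1\ge\lambda$ within distance $n/4$ of $4^j$. These intervals are disjoint. Hence $1/D_1(\lambda)$ is at least of order $n^{5/2}$, and (a) fails.

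Now fix an interval $\Omega$. Let $U\subset L^2(\Omega)$ be spanned by the functions $x^le^{\pm i4^jx}$ with $j\le n^{3/2}$ and $0\le l<\lceil nj^{-2/3}\rceil$. Its dimension is $O(n^{3/2})$. If $\omega$ lies in a bump of index $j\le n^{3/2}$, Taylor's formula gives $\operatorname{dist}(e_\omega,U)\le M\lambda$. The other bumps have total mass $O(\lambda)$. So the compression of $K_{\hat q_1/\lambda}$ to $U^\perp$ has trace $O(1)$.

Apply Lemma 6 to a basis of $U$ completed by an eigenbasis of the compression of $K_{\hat q_0/\lambda}$ to $U^\perp$. This gives
$$\operatorname{tr}F(K_t)\le\operatorname{tr}F(K_{\hat q_0/\lambda})+O(n^{3/2}).$$
The kernel $q_0$ satisfies (b) by Corollary 1 and Theorem 1. Together with the lower bound in (8) below, this proves (b) for $q$.

## B Proofs

### B.1 Proof of Theorem 2 and of the first part of Theorem 1

Write $C^r_\lambda=C_{\lambda,1_{Q_r}}(0)$.

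**Lemma 1.** *We have $(2\pi)^d/C^r_\lambda=V+\Delta_r$, and the infimum defining $\Delta_r$ is attained.*

**Proof.** Take $p=1_{Q_r}$ in (3). The convex functional $\|g\|_2^2+\lambda^{-1}\|k_0-S^*g\|_{\mathcal H}^2$ on $L^2(Q_r)$ has zero gradient at $g=S(S^*S+\lambda)^{-1}k_0$. Its value there is $1/C_\lambda^r$. Since $S^*g=q*g$,
$$\frac{(2\pi)^d}{C_\lambda^r}=\min_g\int\big(|\hat g|^2+t|1-\hat g|^2\big)=\min_g\int\big(m+(1+t)|\hat g-m|^2\big).$$
Replacing $\hat g$ by its real part preserves the support condition and does not increase the integral. ∎

**Lemma 2.** *For $p,z,r,\eta$ as in Theorem 2, inequality (4) holds with $\beta$ replaced by $\beta_0=1-C^r_{\lambda/p(z)}/D(\lambda/p(z))$.*

**Proof.** By translation and scaling, assume $z=0$ and $p(0)=1$. Since $p\ge(1-\eta)1_{Q_r}$, we have $C_{\lambda,p}(0)\ge(1-\eta)C_\lambda^r$. This is the lower bound. Using $f_\lambda$ as a trial function in both problems gives
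$$C_{\lambda,p}(0)\le(1+\eta)D(\lambda)+\|p\|_\infty\int_{Q_r^c}f_\lambda^2,\qquad C_\lambda^r\le D(\lambda)-\int_{Q_r^c}f_\lambda^2.$$
The second inequality bounds the integral by $\beta_0D(\lambda)$. ∎

The next lemma is the main estimate. Its proof uses the classical cutoffs built by repeated convolution [6, Section 1.3], with an order that depends on the frequency.

**Lemma 3.** *Let $\Omega$ be a cube of side $r$, let $0<\delta\le1/2$, and put $\varepsilon=r\delta^4/(3d)$. Suppose $a>0$ is integrable and $|\log a(\omega)-\log a(\nu)|\le\varepsilon\|\omega-\nu\|_1$ for all $\omega,\nu$. Then*
$$\operatorname{tr}F(K_a)\le e^{6d\delta}\,\frac{|\Omega|}{(2\pi)^d}\int F(a).$$

**Proof.** A translation and a dilation replace $\Omega$ by $[0,1]^d$ and $a$ by $a(\cdot/r)$. So we may assume $\Omega=[0,1]^d$ and $r=1$. Put $\Omega'=[-\delta,1+\delta]^d$.

*Windows.* Let $\chi_0=1_\Omega$. For $j\ge1$, convolve $1_{[-\delta/2,1+\delta/2]}$ with $j$ copies of the uniform density on $[-\frac{\delta}{2j},\frac{\delta}{2j}]$, and let $\chi_j$ be the $d$-fold tensor power of the result. Then $1_\Omega\le\chi_j\le1_{\Omega'}$. Each univariate factor has Fourier transform bounded by $\frac2{|h|}\big(\frac{2j}{\delta|h|}\big)^j$, with the convention $0^0=1$.

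Hence $J_j=|\hat\chi_j|^2/((2\pi)^d|\Omega'|)$ is a product of univariate functions of integral at most one, and
$$\int_{\|h\|_\infty\ge R}J_j(h)\,dh\le\frac{2d}R\Big(\frac{2j}{\delta R}\Big)^{2j}.\tag{6}$$

*Extension to $\Omega'$.* Let $j(\omega)=0$ if $a(\omega)\le\delta^{-2}$, and $j(\omega)=\lceil\log a(\omega)\rceil$ otherwise. With $v_\omega=\chi_{j(\omega)}e_\omega$, define on $L^2(\Omega')$
$$\tilde K=(2\pi)^{-d}\int(v_\omega\otimes v_\omega)\,a(\omega)\,d\omega.$$
Its compression to $L^2(\Omega)$ is $K_a$. Its quadratic form at the unit vector $|\Omega'|^{-1/2}e_\nu$ is
$$\tau(\nu)=\int J_{j(\omega)}(\nu-\omega)\,a(\omega)\,d\omega.$$
These vectors form an orthonormal basis when $\nu$ ranges over any translate of $\frac{2\pi}{1+2\delta}\mathbb Z^d$. Applying Lemma 6 and averaging over the translates gives
$$\operatorname{tr}F(K_a)\le\operatorname{tr}F(\tilde K)\le\frac{(1+2\delta)^d}{(2\pi)^d}\int F(\tau).\tag{7}$$

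*Estimate of $\tau$.* Let $Z=\{a\le1/\delta\}$. Outside $Z$ we have $F(\tau)\le1\le(1+\delta)F(a)$. For $\nu\in Z$, split the integral defining $\tau(\nu)$ into three parts.

The part $\tau_1$ comes from $a(\omega)\le\delta^{-2}$ and $\|\nu-\omega\|_\infty\le\delta^{-3}$. The Lipschitz condition gives $\tau_1\le e^{\delta/3}a\le(1+\delta)a$.

The part $\tau_2$ comes from $a(\omega)\le\delta^{-2}$ and $\|\nu-\omega\|_\infty>\delta^{-3}$. For such $\omega$ we have $a\le(1+\delta^{-2})F(a)$, so (6) gives
$$\int_Z\tau_2\le2d\delta^3\int_{a\le\delta^{-2}}a\le3d\delta\int_{a\le\delta^{-2}}F(a).$$

The part $\tau_3$ comes from $a(\omega)>\delta^{-2}$. Put $u=\log a(\omega)>1$. For $\nu\in Z$ we have $\log a(\nu)\le u/2$, hence
$$\|\nu-\omega\|_\infty\ge R:=\frac{u}{2d\varepsilon}=\frac{3u}{2\delta^4}.$$
Since $u\le j(\omega)\le2u$, we have $2j(\omega)/(\delta R)\le8\delta^3/3<1/e$. By (6),
$$a(\omega)\int_ZJ_{j(\omega)}(\nu-\omega)\,d\nu\le\frac{2d}R\,e^{-u}\le3d\delta\,F(a(\omega)).$$

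On $Z$ we have $F(\tau)\le(1+\delta)F(a)+\tau_2+\tau_3$. Adding the estimates gives $\int F(\tau)\le(1+4d\delta)\int F(a)$. We conclude by (7), since $(1+2\delta)^d(1+4d\delta)\le e^{6d\delta}$. ∎

**Conclusion.** Let $\Omega$, $\delta$ and $\varepsilon$ be as in Lemma 3. For $z\in\Omega$ we have $\Omega-z\subset Q_r$, so $C_{\lambda,1_\Omega}(z)\le C^r_\lambda\le D(\lambda)$.

Let $U_h$ be multiplication by $e_h$. Then $K_{t*\rho_\varepsilon}=\int U_hK_tU_h^*\,\rho_\varepsilon(h)\,dh$, so Lemma 6 gives $\operatorname{tr}F(K_t)\le\operatorname{tr}F(K_{t*\rho_\varepsilon})$. The function $a=t*\rho_\varepsilon$ satisfies the hypothesis of Lemma 3, because $\rho_\varepsilon$ does. With (5), we obtain
$$\frac1{D(\lambda)}\le\frac1{C_\lambda^r}\le\frac1{|\Omega|}\int_\Omega C_{\lambda,1_\Omega}^{-1}\le\frac{e^{6d\delta}}{D_\varepsilon(\lambda)}.\tag{8}$$

This gives $\beta_0\le\beta$, so Theorem 2 follows from Lemma 2.

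By Lemma 2, and by the choice $p=1_{Q_r}$ for the converse, (c) is equivalent to $C_\lambda^r\sim D(\lambda)$ for all $r>0$. By Lemma 1 this is equivalent to (d). By (8) it follows from (b). Finally, letting $\lambda\to0$ and then $\delta\to0$ in (8) shows that (a) implies (b). ∎

### B.2 Proof of the second part of Theorem 1

We assume (d) and Assumption 2, and prove (a). The first step propagates smallness through a Remez inequality, a method familiar from [10].

For $0<c<1$ and $R_0\ge1$, let $E_\lambda(c,R_0)$ be the open set of $\omega$ for which some $R\ge R_0$ satisfies
$$\big|\{\xi\in Q(\omega,R):t(\xi)\ge e^{cR}\}\big|>c\,|Q(\omega,R)|.\tag{9}$$

**Lemma 4.** *For every $c\in(0,1)$ and $\eta\in(0,1/4]$ there is $R_0\ge1$ such that, for all small $\lambda$,*
$$\int_{E_\lambda(c,R_0)}(1-m)\le5\eta V,\qquad\text{and hence}\qquad|E_\lambda(c,R_0)|\le3V.$$

**Proof.** Set $b=8d/c$, $\theta=c/(4\log b)$ and $r=\theta/(6edb)$. In this proof the constants $M$ depend only on $c$ and $d$.

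Let $G$ attain $\Delta_r(\lambda)$, and put $\varphi=(1+t)(G-m)^2$. Let $B$ be the set of centers of cubes on which the mean of $\varphi$ exceeds $1$. The Hardy–Littlewood maximal inequality gives $|B|\le3^d\Delta_r$. Fix $\omega\in E_\lambda(c,R_0)\setminus B$, and $R\ge R_0$ as in (9).

*Derivatives at $\omega$.* Since $|G|\le1+\varphi^{1/2}$, the mean of $|G|$ on every cube centered at $\omega$ is at most $2$. Fix a smooth function $\chi$ equal to $1$ on $Q_1$ and supported in $Q_2$, and let $\psi=(2\pi)^{-d}\hat\chi$. Then $G=G*r^d\psi(r\,\cdot)$. Integration by parts gives
$$|\partial^\gamma\psi(h)|\le M3^{|\gamma|}(1+\|h\|)^{-d-1}$$
for all multi-indices $\gamma$. Summing over the cubes $Q(\omega,2^j/r)$, $j\ge0$, we get $|\partial^\gamma G(\omega)|\le M(3r)^{|\gamma|}$.

*Taylor approximation.* Let $P$ be the Taylor polynomial at $\omega$ of the entire function $1-G$, of degree $\ell=\lfloor\theta R\rfloor$. On $Q(\omega,R)$,
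$$|1-G-P|\le M\sum_{j>\ell}\frac{(3drR)^j}{j!}\le M(eb)^{-\ell-1}e^{3edbrR}\le Mb^{-\ell}e^{-\theta R/2}.$$

*Propagation.* By Markov's inequality, $\varphi>2/c$ on at most a fraction $c/2$ of $Q(\omega,R)$. So there is $Y\subset Q(\omega,R)$, of relative measure at least $c/2$, on which $t\ge e^{cR}$ and $\varphi\le2/c$. On $Y$,
$$|1-G|\le\frac1{1+t}+\Big(\frac{\varphi}{1+t}\Big)^{1/2}\le Me^{-cR/2}.$$
Lemma 7 and the bound $b^\ell\le e^{cR/4}$ now give
$$|1-G(\omega)|=|P(\omega)|\le b^\ell\sup_Y|P|\le M\big(e^{-cR/4}+e^{-\theta R/2}\big).$$
Choose $R_0$, independently of $\lambda$, so that the right side is at most $\eta$ for all $R\ge R_0$.

The set $B\cup\{|G-m|>\eta\}$ has measure at most $(3^d+\eta^{-2})\Delta_r$, which is $o(V)$ by (d). On the rest of $E_\lambda(c,R_0)$ we have $1-m\le2\eta$. There $m\ge1/2$, so $1-m\le4\eta m$. Integrating proves the lemma. ∎

Assumption 2 enters through the following observation. For $A\ge1$ put $c_A=1/(2\kappa(2A)^d)$. Then
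$$R_0\le R\le1+\|\xi\|_\infty\ \text{ and }\ t(\xi)\ge e^{2\kappa R}\quad\Longrightarrow\quad Q(\xi,AR)\subset E_\lambda(c_A,R_0).\tag{10}$$
Indeed, $t\ge e^R$ on a fraction at least $1/\kappa$ of $Q(\xi,R)$. For $\omega\in Q(\xi,AR)$ this cube lies in $Q(\omega,2AR)$. Since $2Ac_A\le1$, condition (9) holds with radius $2AR$.

**Lemma 5.** *We have $V(\lambda)/\log^d(1/\lambda)\to\infty$.*

**Proof.** Write $\lambda=e^{-n}$ and $v(n)=V(e^{-n})$, for real $n\to\infty$. The compact sets $Z_n=\{\hat q\ge e^{-n/2}\}$ exhaust $\mathbb R^d$. Choose $\xi_n\in Z_n$ of maximal sup norm, and put $R_n=\min(\|\xi_n\|_\infty,n/(4\kappa))$. Then $R_n\to\infty$ and $t(\xi_n)\ge e^{2\kappa R_n}$.

For each fixed $A$, (10) and Lemma 4 give $(2AR_n)^d\le3v(n)$ for large $n$. Hence $R_n^d=o(v(n))$. Since $|Z_n|\le(2\|\xi_n\|_\infty)^d$,
$$\min(|Z_n|,n^d)=o(v(n)).$$
Outside $Z_n$ we have $F(e^{n/4}\hat q)\le2e^{-n/4}F(e^{n/2}\hat q)$. Therefore $v(n/4)\le|Z_n|+2e^{-n/4}v(n)$. With $y(n)=v(n)/n^d$, it follows that
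$$\min(y(n/4),1)=o(y(n)).\tag{11}$$
In particular, $y(n)\ge\min(y(n/4),1)$ for all $n$ beyond some $n_0$. The function $y$ has a positive lower bound on $[n_0/4,n_0]$, hence by induction on $[n_0/4,\infty)$. Then (11) forces $y(n)\to\infty$. ∎

This proves the last assertion of Theorem 1.

**Proof of (a).** Fix $\varepsilon>0$ and $\eta\in(0,1/4]$. Let $A=\max(1,4\kappa/\varepsilon)$, take $R_0$ from Lemma 4 for $(c_A,\eta)$, and set $T=\max(e^{2\kappa R_0},1/\eta)$. Define
$$E=E_\lambda(c_A,R_0)\cup Q_{(A+1)\log(\|\hat q\|_\infty/\lambda)}.$$
By Lemmas 4 and 5, for small $\lambda$,
$$\int_E(1-m)\le6\eta V,\qquad|E|\le3V.\tag{12}$$
Write $t=t_0+t_1$, where $t_0=\min(t,T)$.

*Large values.* If $t(\xi)>T$, put $R_\xi=\log t(\xi)/(2\kappa)\ge R_0$. Then $Q(\xi,AR_\xi)\subset E$. This follows from (10) when $R_\xi\le1+\|\xi\|_\infty$. Otherwise the cube lies in $Q_{(A+1)R_\xi}$, which is contained in the second set defining $E$.

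The mass of $\rho_\varepsilon$ outside $Q_{AR_\xi}$ is at most $de^{-\varepsilon AR_\xi}\le d\,t(\xi)^{-2}$. Since $|\{t>T\}|\le2V$,
$$\int_{E^c}t_1*\rho_\varepsilon\le d\int_{t>T}t^{-1}\le2d\eta V.\tag{13}$$

*Bounded values.* Let $r>0$, and let $G$ attain $\Delta_r$. Parseval's formula gives $\|G(\cdot-h)-G\|_2\le r\|h\|_1\|G\|_2$. Since $\|m\|_2^2\le V$,
$$\|m(\cdot-h)-m\|_2\le2\Delta_r^{1/2}+r\|h\|_1\big(V^{1/2}+\Delta_r^{1/2}\big).$$
As $r$ is arbitrary, (d) shows that the left side is $o(V^{1/2})$ for each $h$. It is also at most $2V^{1/2}$. Moreover, $t_0=\min(m/(1-m),T)$ is a $(1+T)^2$-Lipschitz function of $m$. Minkowski's inequality and dominated convergence therefore give
$$\|t_0*\rho_\varepsilon-t_0\|_2=o(V^{1/2}).$$
By concavity of $F$, and because $\int(t_0*\rho_\varepsilon-t_0)=0$,
$$\int_{E^c}\big(F(t_0*\rho_\varepsilon)-F(t_0)\big)\le\int\big(1_{E^c}F'(t_0)-1\big)(t_0*\rho_\varepsilon-t_0).$$
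Since $F'=(1-F)^2$, the first factor is bounded in absolute value by $1_E+2m$. By (12), its $L^2$ norm is at most $4V^{1/2}$. The Cauchy–Schwarz inequality yields
$$\int_{E^c}F(t_0*\rho_\varepsilon)\le\int_{E^c}m+o(V).\tag{14}$$

Combining (12), (13) and (14),
$$\int F(t*\rho_\varepsilon)\le|E|+\int_{E^c}m+2d\eta V+o(V)\le\big(1+(6+2d)\eta+o(1)\big)V.$$
Since $\eta$ is arbitrary and $D_\varepsilon\le D$, statement (a) follows. ∎

### B.3 Proof of Theorem 3

Assume $z=0$ and put $\sigma=1-1/\alpha$. If $n\sim\theta n_\lambda$ for a constant $\theta>0$, then for every fixed $M$,
$$M^{\pm n}n^{2\sigma n}=\lambda^{-\theta+o(1)}.\tag{15}$$

**Lower bound.** Let $n=\lceil(1+\delta)n_\lambda\rceil$. Let $f$ attain $C_{\lambda,p}(0)$, and let $P$ be its Taylor polynomial of degree $n$ at $0$. The upper bound on $\hat q$ gives $\int\|\omega\|^{2n+2}\hat q\le M^nn^{2n/\alpha}$. By the Cauchy–Schwarz inequality, on the support of $p$,
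$$|f(x)-P(x)|\le(2\pi)^{-d}\int\frac{|x^\top\omega|^{n+1}}{(n+1)!}\,|\hat f(\omega)|\,d\omega\le M^nn^{-\sigma n}\|f\|_{\mathcal H}.$$
Since $P(0)=1$ and $\lambda\|f\|_{\mathcal H}^2\le C_{\lambda,p}(0)$,
$$\Lambda_{n,p}(0)^{1/2}\le C_{\lambda,p}(0)^{1/2}\big(1+M^nn^{-\sigma n}\lambda^{-1/2}\big).$$
The last term is $\lambda^{\delta/2+o(1)}$ by (15).

**Upper bound.** Let $n=\lfloor(1-\delta)n_\lambda\rfloor$, and let $P=\sum c_\gamma x^\gamma$ attain $\Lambda_{n,p}(0)$. Expand $P$ in tensor Legendre polynomials on a cube around $0$ where $p$ is bounded below. Their coefficients grow at most exponentially with the degree, so $\sum|c_\gamma|\le M^n\Lambda_{n,p}(0)^{1/2}$. With $b=n^{-\sigma}$, set
$$\phi(x)=\prod_{i=1}^d\Big(\frac{\sin bx_i}{bx_i}\Big)^{n+1},\qquad f=P\phi.$$
Then $f(0)=1$ and $\int f^2p\le\Lambda_{n,p}(0)$.

For $|\gamma|\le n$ we have $|x^\gamma\phi(x)|\le b^{-n}\prod_i|\sin(bx_i)/(bx_i)|$. Hence $\|f\|_2^2\le M^nn^{2\sigma n}\Lambda_{n,p}(0)$. Also, $\hat f$ is supported in $Q_{(n+1)b}\subset Q_{2n^{1/\alpha}}$, where $\hat q\ge M^{-n}$. By (15),
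$$\lambda\|f\|_{\mathcal H}^2\le\lambda M^nn^{2\sigma n}\Lambda_{n,p}(0)=\lambda^{\delta+o(1)}\Lambda_{n,p}(0).$$
This proves (i). Part (ii) follows from (i) and Lemma 8 by letting $\delta\to0$. ∎

### B.4 Proofs for Section 3.3

Assumption 2 holds for both families by Remark 1. So locality is equivalent to (a).

**Proof of Corollary 1.** Necessity is part of Theorem 1. For sufficiency, fix $\varepsilon>0$ and let $L=\sqrt d\,\varepsilon^{-1}\log(1/\lambda)$. The mass of $\rho_\varepsilon$ outside the Euclidean ball of radius $L$ is at most $d\lambda$. With $m^*(\omega)=\sup_{\|h\|\le L}m(\omega-h)$, it follows that
$$\int F(t*\rho_\varepsilon)\le\int m^*+d\|\hat q\|_1.$$
For $y\in(0,1)$, let $R(y)$ be the radius of the ball $\{m>y\}$, or $0$ if that set is empty. The set $\{m^*>y\}$ lies in the ball of radius $R(y)+L$. The layer cake formula and Minkowski's inequality in $L^d(0,1)$ give
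$$\Big(\int m^*\Big)^{1/d}\le V^{1/d}+ML.$$
If $D(\lambda)\log^d(1/\lambda)\to0$, then $L=o(V^{1/d})$, and (a) holds.

If $\log(1/\hat q)=o(\|\omega\|)$, then $V\ge\frac12|\{\hat q\ge\lambda\}|$ grows faster than $\log^d(1/\lambda)$. If $\hat q=O(e^{-c\|\omega\|})$, then $V\le\int\min(1,t)=O(\log^d(1/\lambda))$. ∎

**Proof of Corollary 2.** Replacing $\lambda$ by $\lambda/A$, assume $A=1$. Let $s=\min_is_i$, and suppose this value is attained $j$ times. For a bounded positive function $w$ on $\mathbb R$ with $w(y)\sim|y|^{-2s}$ at infinity, put
$$V_j(\lambda;w)=\int_{\mathbb R^j}F\Big(\lambda^{-1}\prod_iw(\omega_i)\Big)d\omega.$$
Let $X=\lambda^{-1/(2s)}$ and fix $L\ge1$. Then
$$\int_{\min_i|\omega_i|>L}F\Big(\lambda^{-1}\prod_{i\le j}|\omega_i|^{-2s}\Big)d\omega=\frac{2^j}{(j-1)!}\int_{L^j}^\infty\frac{\log^{j-1}(y/L^j)}{1+(y/X)^{2s}}\,dy.$$
The substitution $y=Xy'$ shows that this is equivalent to
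$$\frac{2^j}{(j-1)!}\,\frac{\pi/(2s)}{\sin(\pi/(2s))}\,X\log^{j-1}X.\tag{16}$$
By the same computation in lower dimension, the regions where some $|\omega_i|\le L$ contribute $o(X\log^{j-1}X)$ to $V_j(\lambda;w)$. Letting $L\to\infty$ shows that $V_j(\lambda;w)$ is equivalent to (16), for every such $w$.

Let $w_i(y)=(1+y^2)^{-s_i}$. Tapering replaces $w_i$ by its convolution with $\frac\varepsilon2e^{-\varepsilon|\cdot|}$. Since $w_i(y-h)/w_i(y)\le(2+2h^2)^{s_i}$, this convolution is at most $Mw_i$. By dominated convergence it is equivalent to $w_i$ at infinity.

If $j=d$, the kernel and its taper therefore share the equivalent (16). So (a) holds, and inserting (16) into (1) gives the stated formula.

If $j<d$, let $W$ be the product of the factors with $s_i>s$, and let $w(y)=(1+y^2)^{-s}$. Then $W^{1/(2s)}$ is integrable on $\mathbb R^{d-j}$. For all $\mu>0$ we have $V_j(\mu;w)\le M\mu^{-1/(2s)}\log^{j-1}(2+1/\mu)$. Dominated convergence gives
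$$V(\lambda)=\int_{\mathbb R^{d-j}}V_j(\lambda/W;w)\sim V_j(\lambda;w)\int W^{1/(2s)}.$$
The same argument applies to the tapered kernel, with $W*\rho_\varepsilon$ in place of $W$, the convolution being taken in dimension $d-j$. Strict concavity gives $\int(W*\rho_\varepsilon)^{1/(2s)}>\int W^{1/(2s)}$. So (a) fails. ∎

## C Additional lemmas

The first lemma collects standard consequences of Peierls' inequality.

**Lemma 6.** *Let $K$ be a positive trace class operator. For every orthonormal basis $(\phi_j)$,*
$$\operatorname{tr}F(K)\le\sum_jF(\langle K\phi_j,\phi_j\rangle).$$
*Compressing $K$ to a closed subspace does not increase $\operatorname{tr}F(K)$. Replacing $K$ by an average of unitary conjugates does not decrease it.*

**Proof.** The inequality is Jensen's inequality for the spectral measure of each $\phi_j$. The statement on compressions follows from the min–max principle. For the last statement, let $(\phi_j)$ be an eigenbasis of the average $\bar K=\mathbb E[UKU^*]$. By concavity and the first inequality,
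$$\operatorname{tr}F(\bar K)=\sum_jF\big(\mathbb E\langle KU^*\phi_j,U^*\phi_j\rangle\big)\ge\mathbb E\sum_jF\big(\langle KU^*\phi_j,U^*\phi_j\rangle\big)\ge\operatorname{tr}F(K).\qquad∎$$

**Lemma 7** (Brudnyi–Ganzburg [4]). *Let $Q\subset\mathbb R^d$ be a convex body, and let $Y\subset Q$ have positive measure. Every real polynomial $P$ of degree at most $\ell$ satisfies*
$$\sup_Q|P|\le\big(4d\,|Q|/|Y|\big)^\ell\,\sup_Y|P|.$$

We include the last lemma for completeness. It is deduced from [3], and its final step is the usual localization argument, as in [11]. See [7] for centrally symmetric bodies.

**Lemma 8.** *For a compactly supported density $p$ and any $z$, $\Lambda_{n,p}(z)=O(n^{-d})$ as $n\to\infty$. For $p$, $\mathcal X$ and $z$ as in Theorem 3(ii), $w_{\mathcal X}$ is continuous and positive in the interior of $\mathcal X$, and*
$$n^d\Lambda_{n,p}(z)\to d!\,p(z)/w_{\mathcal X}(z).$$

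**Proof.** For odd $j$, the function $u(y)=\sin(j\arcsin y)/(jy)$ is a polynomial of degree $j-1$. It satisfies $u(0)=1$ and $|u(y)|\le\min(1,1/(j|y|))$ on $[-1,1]$. Suppose $p$ is supported in $Q(z,L)$, and let $j$ be the largest odd integer not exceeding $n/d$. The trial polynomial $\prod_iu((x_i-z_i)/L)$ proves the first claim.

*Constant density.* Let $B_n=1/\big(\binom{n+d}{d}\Lambda_{n,1_{\mathcal X}}\big)$. Theorem B of [3] states that $B_n1_{\mathcal X}\,dx$ converges weakly to the equilibrium measure, provided $\sup_{\mathcal X}B_n$ grows subexponentially. This condition holds. Indeed, Markov's inequality on a convex body gives $\sup_{\mathcal X}\|\nabla P\|\le Mn^2\sup_{\mathcal X}|P|$ for polynomials of degree at most $n$, and hence $\sup_{\mathcal X}P^2\le Mn^{2d}\int_{\mathcal X}P^2$.

Suppose the closed ball of radius $\varrho$ around $x$ lies in $\mathcal X$, and $\|x'-x\|=\theta\varrho$ with $0<\theta<1$. The homothety of ratio $1-\theta$ centered at $x+(x'-x)/\theta$ maps $\mathcal X$ into itself and $x$ to $x'$. Therefore
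$$\Lambda_{n,1_{\mathcal X}}(x')\ge(1-\theta)^d\Lambda_{n,1_{\mathcal X}}(x).$$
So the functions $\log B_n$ are locally Lipschitz in the interior, uniformly in $n$. They are locally uniformly bounded above because $\int_{\mathcal X}B_n=1$, and below by the first claim. By the Arzelà–Ascoli theorem and weak convergence, $B_n$ converges locally uniformly to a continuous positive function, which is $w_{\mathcal X}$. This proves the lemma for $p=1_{\mathcal X}$.

*General density.* Let $(p_1,p_2)$ be the pair $(p,\,p(z)1_{\mathcal X})$ in either order, and fix $\delta>0$. Multiply the minimizer for $\Lambda_{n,p_2}(z)$ by
$$h_n(x)=\big(1-\|x-z\|^2/(\operatorname{diam}\mathcal X)^2\big)^{\lceil\delta n\rceil}.$$
The ratio $p_1/p_2$ is bounded on $\mathcal X$ and tends to $1$ at $z$, so $\sup_{\mathcal X}h_n^2\,p_1/p_2\to1$. Thus
$$\Lambda_{n+2\lceil\delta n\rceil,p_1}(z)\le(1+o(1))\,\Lambda_{n,p_2}(z).$$
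Using both orders and monotonicity in the degree, and then letting $\delta\to0$, completes the proof. ∎
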